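\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\newcommand{\Vfb}{V_{\rm fb}}

\title{Networks That Die: A Constant Bound on the Value of State Feedback for Independent Deaths with Doubling Hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varshney, Mitter, and Goyal showed that state feedback does not help block coding over a channel that dies. We ask how much of this survives in an acyclic network of independently dying links, with many sensors, one sink, and unlimited storage at the nodes. Performance is total expected transmission volume, to first order as lifetimes grow. For geometric deaths, a fixed-rate code without feedback is within an absolute constant factor of any scheme, even one that knows all death times in advance. The constant is large, but it does not depend on the topology, capacities, mean lifetimes, or number of sensors. More generally, a constant depending only on $A$ suffices if every survival function obeys $R(At)\le R(t)^2$. Two constructions limit further improvement. The constant cannot be one, even for seven links with geometric deaths. Among bounded death distributions, the condition on $R$ is also necessary for a constant to exist.
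\end{abstract}

\vspace{2mm}
{\small ``There is always \emph{somewhere} a weakest spot''}\\
\hspace*{\fill}{\small\emph{--- O.~W.~Holmes, ``The Deacon's Masterpiece''}}

\section{Introduction}

A sensor network loses links as batteries drain and hardware breaks. Its sensors must decide how much data to offer without knowing which routes will last. Announcing every failure to every node is costly, so one would like to know how much such announcements are worth.

For a single link, Varshney, Mitter, and Goyal \cite{VMG} found that they are worth nothing. Those authors introduced channels that die, measured block codes by the expected volume of the messages that the receiver decodes, and showed that state feedback does not increase this volume. They named networks as a direction for further study.

This paper determines, up to constants, how far their conclusion extends. We consider acyclic networks of point-to-point links with independent lifetimes, one sink, and unlimited storage. We count total volume, to first order as lifetimes grow. There are three findings.
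\begin{enumerate}
\item If all survival functions satisfy $R(At)\le R(t)^2$, state feedback gains at most a factor depending only on $A$ (Prop.~\ref{prop:main}). This covers the geometric, uniform, and Weibull families considered in \cite{VMG}. For geometric deaths the factor obtained is below $2\times10^7$, and it is $4$ when there is one sensor.
\item The factor cannot be reduced to one, even for geometric deaths (Prop.~\ref{prop:seven}).
\item If a bounded distribution violates the condition for every $A$, then networks built from rescaled copies of it have arbitrarily large feedback gain (Cor.~\ref{cor:dich}).
\end{enumerate}

The difficulty lies in the number of sensors. A network code delivers the data of those sensors that are not behind a bottleneck, and the bottlenecks are random. Rates can be tuned so that each sensor is behind a cheap cut at least half of the time. To bound what feedback could achieve, however, we need a cheap cut behind which all sensors lie at once. A union bound loses a factor that grows with their number. Our main tool, Lem.~\ref{lem:amp}, avoids this loss.

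Other work on dying links treats outage over fading and parallel channels \cite{ZZC} and single links that wear out with use \cite{WVT}. In networks, random linear codes achieve the min-cut when losses are ergodic \cite{LMKE}, but permanent failures do not average out. Static network codes \cite{KM,Ho} withstand the failure patterns that support a prescribed rate vector. We use these codes, and the new point is that one rate vector captures a constant fraction of the expected max-flow. Viewing each failure pattern as a receiver gives a non-uniform demand problem, in which min-cuts need not be simultaneously achievable \cite{CB,CFS}. The familiar remedy of guessing among geometrically spaced rates guarantees a fraction that shrinks with the logarithm of their range. Growth codes \cite{KMFR} address data collection in failing sensor networks by other means. We know of no earlier guarantee for many sensors that is independent of the network.

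The one-sensor case follows from a closure argument that is classical in reliability theory \cite{BEM,BP}. The proof of Lem.~\ref{lem:amp} borrows sprinkling from percolation theory \cite{AKS}, and its moving thresholds resemble sequential tests of power one \cite{Rob}. The examples use the conflict between receivers with different side information that underlies pliable index coding \cite{BF}. Hiding which inputs are shared is a device from communication lower bounds \cite{DNO}.

Sections~\ref{sec:model} and \ref{sec:system} set up the network and the performance measure. Section~\ref{sec:limits} gives a cut-set bound and a coding scheme. Section~\ref{sec:opt} chooses the rates and proves the main result. Section~\ref{sec:ex} contains the two constructions, and Section~\ref{sec:conc} lists open questions.

\section{Network Model}
\label{sec:model}

A \emph{network that dies} is a finite directed acyclic graph with a sink $z$ and a set $\mathcal S$ of other nodes called sensors. While alive, link $e$ is a discrete memoryless channel of capacity $C_e$ bits. Once dead, it outputs the distinguished symbol $?$. Different links have independent noise.

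The lifetimes $T=(T_e)$ are independent, non-negative, and of finite mean, with survival functions $R_e(t)=\Pr[T_e>t]$. They are independent of the messages and the noise. At scale $n$, link $e$ is alive in slots $1,\ldots,\lceil nT_e\rceil$. An exponential $T_e$ thus gives a geometric death time.

\subsection{Doubling Hazard}

\begin{defin}
Let $A\ge1$. A distribution with survival function $R$ is \emph{$A$-doubling} if
\begin{equation}
\label{eq:doub}
R(At)\le R(t)^2\quad\text{for all }t\ge0 .
\end{equation}
\end{defin}

That is, multiplying time by $A$ at least doubles the cumulative hazard $-\ln R$. The property is unaffected by rescaling. It holds with $A=2$ for every new-better-than-used distribution, meaning $R(s+t)\le R(s)R(t)$, and so for exponential and uniform lifetimes. A Weibull distribution of any shape $\beta>0$ has $A=2^{1/\beta}$.

\subsection{Cuts}

Since nodes store data, cuts may move with time.

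\begin{defin}
A \emph{cut} $\tau$ assigns a time $\tau_v\in[0,\infty]$ to each node, with $\tau_z=\infty$. Node $v$ is \emph{behind} the cut at time $t>0$ if $\tau_v<t$. The cut \emph{isolates} sensor $s$ if $\tau_s=0$. Its cost is
\[
c(\tau,T)=\sum_{e=(u,v)}C_e\int_0^\infty \mathbf 1\{\tau_u<t\le\min(\tau_v,T_e)\}\,dt .
\]
For $S\subseteq\mathcal S$, let $f(S,T)$ be the least cost of a cut that isolates every sensor in $S$. Let $F(T)=f(\mathcal S,T)$.
\end{defin}

Between consecutive deaths, a cut may be held at the cheapest position it occupies in that interval. The minimum is therefore attained with every $\tau_v$ in the finite set $\{0,\infty\}\cup\{T_e\}$, and minimizers can be chosen measurably.

Cost is non-decreasing in $T$ and satisfies $c(\lambda\tau,\lambda T)=\lambda c(\tau,T)$. Hence $F$ is non-decreasing and $F(\lambda T)=\lambda F(T)$. Submodularity of graph cuts, applied at each time, shows that $f(\cdot,T)$ is submodular. Also $f(\emptyset,T)=0$.

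\section{Communication System}
\label{sec:system}

A code gives each sensor finitely many messages. Messages are independent, and each is uniform on a set of at least two values. The \emph{size} of a message is the binary logarithm of its number of values. Write $W_s$ for all the messages of sensor $s$.

In each slot the nodes act in topological order. A node's transmissions may depend on its own messages, on everything it has received, and on private randomness. With \emph{state feedback}, every node also learns after each slot which links were alive. After finitely many slots the sink, having observed $Y$, outputs either an estimate or the erasure $\ominus$ for each message.

The performance criteria are those of \cite{VMG}.

\begin{defin}
A code is \emph{$\eta$-reliable} if each message has error probability at most $\eta$, conditioned on its value and on its not being erased. The \emph{volume} of the code is the expected total size of the messages that are not erased. With $V^*(n,\eta)$ the supremal volume of $\eta$-reliable codes without state feedback at scale $n$, let
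\[
V=\lim_{\eta\downarrow0}\limsup_{n\to\infty}V^*(n,\eta)/n .
\]
Define $\Vfb$ in the same way with state feedback.
\end{defin}

Messages need not be decoded in any order, and codes need not be linear.

\section{Limits on Communication}
\label{sec:limits}

The two bounds in this section adapt standard arguments to our setting.

\subsection{Converse Arguments}

Let $\Omega$ denote the private randomness of all nodes.

\begin{prop}
\label{prop:cut}
$V\le\Vfb\le\E F(T)$. The upper bound holds even if all nodes know $T$ in advance.
\end{prop}
\begin{IEEEproof}
Fix $T$, $\Omega$, and a cut attaining $F(T)$, and identify slot $i$ with time $i/n$. Call a link use \emph{crossing} if its tail is behind the cut and its head is not.

A node that is not behind the cut holds no messages and was not behind it earlier. So $Y$ is a function of the outputs of crossing uses and of the noise in uses whose tails are not behind the cut. Condition on that noise and apply the chain rule in order of transmission. A live crossing use of $e$ contributes at most $C_e$, and a dead one contributes nothing. Thus $Y$ carries at most $nF(T)+2\sum_eC_e$ bits about the messages.

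Since the $W_s$ are independent, $\sum_sI(W_s;Y|T,\Omega)\le n\E F(T)+2\sum_eC_e$. Lem.~\ref{lem:fano} completes the proof.
\end{IEEEproof}

\begin{lemma}
\label{lem:fano}
If an $\eta$-reliable code has volume $\nu$ and $0<\eta\le1/2$, then
\[
(1-\eta-h_2(\eta))\,\nu\le\sum_sI(W_s;Y|T,\Omega),
\]
where $h_2$ is the binary entropy function.
\end{lemma}
\begin{IEEEproof}
Let $\nu_s$ be the volume due to sensor $s$, and let $Q_s$ record which of its unerased estimates are correct. The tuple $(Y,\Omega,Q_s)$ determines the correctly estimated messages, so $I(W_s;Y,Q_s|T,\Omega)\ge(1-\eta)\nu_s$.

Bound $H(Q_s|Y,T,\Omega)$ by the cross-entropy against independent Bernoulli($\eta$) errors. This is at most $h_2(\eta)$ times the expected number of unerased messages, hence at most $h_2(\eta)\nu_s$. Subtract and sum over $s$.
\end{IEEEproof}

\subsection{Fixed-Rate Communication}

Suppose sensor $s$ offers one message of about $nr_s$ bits. Write $r(S)=\sum_{s\in S}r_s$ and
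\begin{equation}
\label{eq:g}
g(r,T)=\min_{S\subseteq\mathcal S}\bigl[f(S,T)+r(\mathcal S\setminus S)\bigr].
\end{equation}
By submodularity, minimizers are closed under union. Let $S^+(r,T)$ be the largest one. It consists of the sensors that are behind a bottleneck.

\begin{prop}
\label{prop:ach}
For every $r\ge0$, $V\ge\E\,r(\mathcal S\setminus S^+(r,T))$.
\end{prop}
\begin{IEEEproof}
We use the following fact \cite{KM,Ho}. In a finite acyclic packet network with linear coding, the matrix from any set of source packets to the sink has rank at most the corresponding min-cut. With independent uniform coefficients, equality holds with probability tending to one as the field size grows.

\emph{Code Design:}
Fix a small $\delta>0$ and a large finite field. Use $\lceil\delta^{-2}\rceil$ frames of $\lfloor\delta n\rfloor$ slots. A packet is a vector over the field holding $\delta^2n+O(1)$ bits. The message of sensor $s$ consists of $\lfloor r_s/\delta^2\rfloor$ packets. In each frame, a link with $C_e>0$ carries $\lceil C_e/\delta\rceil-1$ packets and their coefficient vectors, whose length does not grow with $n$. This rate is below $C_e$, so there are block codes for it with maximal error probability tending to zero.

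\emph{Encoding:}
Each transmitted packet is a uniformly random linear combination of all packets that the node holds at the start of the frame. Received frames containing $?$ are discarded.

\emph{Decoding:}
The sink outputs a message if the received equations determine it, and erases it otherwise. A sensor that is almost surely in $S^+(r,T)$ is always erased.

\emph{Performance Analysis:}
Form the packet network with one copy of each node per frame, and join successive copies by storage edges of unlimited capacity. Its finite cuts are the cuts $\tau$ rounded to frames. Rounding and the one-frame delay change the number of crossing frames on a link by at most a constant. So for fixed $T$, its min-cut has the form \eqref{eq:g}, with terms that converge to those of \eqref{eq:g} after multiplication by $\delta^2$. For small $\delta$, a minimizer $S$ for the packet network is therefore also a minimizer in \eqref{eq:g}.

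Let $s\notin S^+(r,T)$, so that $s\notin S$. Suppose the sink's matrix has rank equal to the min-cut. The cut for $S$ shows that deleting the columns of $s$ lowers the rank by the full number of those columns. Hence the equations determine the message of $s$.

Let $n\to\infty$, then let the field grow, and then let $\delta\to0$. Fatou's lemma gives the claimed volume. Each message that is not always erased is output with probability bounded away from zero as $n\to\infty$, whatever its value. It is wrong only after a block decoding error. The code is thus $\eta$-reliable for large $n$.
\end{IEEEproof}

\section{Optimizing the Communication Scheme}
\label{sec:opt}

\subsection{Any Number of Sensors}

Define the finite constant
\[
\kappa(A)=64A^7\Bigl[1+\sum_{j\ge1}(8A^4)^j\exp(-2^j)\Bigr].
\]
Direct evaluation gives $\kappa(2)<10^7$. We have not tried to make it small.

\begin{prop}
\label{prop:main}
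In any network that dies whose independent lifetimes are all $A$-doubling,
\[
V\le\Vfb\le\E F(T)\le2\kappa(A)\,V .
\]
The last inequality is achieved by the fixed-rate scheme of Prop.~\ref{prop:ach}.
\end{prop}

The proof chooses the rates and then appeals to Lem.~\ref{lem:amp}, which follows it.

\begin{IEEEproof}
The function $\Psi(r)=\E g(r,T)$ is concave, continuous, and bounded by $\E F(T)$. Choose $r\ge0$ to maximize
\[
\Psi(r)-\tfrac12r(\mathcal S).
\]
Since $g$ is Lipschitz in $r$, uniformly in $T$, one-sided derivatives pass through the expectation.

First we bound the volume. For $0<x<1$, the right derivative of $x\mapsto\Psi(xr)$ is $\E\,r(\mathcal S\setminus S^+(xr,T))$. By concavity and the choice of $r$, it is at least
\[
\frac{\Psi(r)-\Psi(xr)}{1-x}\ge\tfrac12r(\mathcal S).
\]
Apply Prop.~\ref{prop:ach} to $xr$ and let $x\uparrow1$ to get $V\ge r(\mathcal S)/2$.

Next, the right derivative of $\Psi$ in $r_s$ is $\Pr[s\notin S^+(r,T)]$. By the choice of $r$, it is at most $1/2$ for every $s$. Let $\tau$ be a cut attaining $f(S^+(r,T),T)$. It isolates each sensor with probability at least $1/2$. Taking $S=\emptyset$ in \eqref{eq:g} shows that
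\[
c(\tau,T)\le g(r,T)\le r(\mathcal S)\le2V .
\]
Lem.~\ref{lem:amp} now gives $\E F(T)\le2\kappa(A)V$. The other inequalities are Prop.~\ref{prop:cut}.
\end{IEEEproof}

\begin{lemma}
\label{lem:amp}
Let the lifetimes be independent and $A$-doubling. Let $\tau$ be a cut, depending on $T$, such that $\Pr[\tau_s=0]\ge1/2$ for each sensor $s$. Then
\[
\E F(T)\le\kappa(A)\,\E c(\tau,T).
\]
\end{lemma}

The idea is to let independent copies of $\tau$ vote on each node, in rounds of increasing size. A node is put behind the cut if it wins some round, and every sensor eventually does. Later rounds produce costlier cuts. They also have slightly higher thresholds, so any given node is very unlikely to win for the first time in a late round.

\begin{IEEEproof}
For $j\ge0$, set
\[
K_j=2^{3j+6},\qquad\lambda_j=A^{4j+7},\qquad\theta_j=\tfrac12(1-2^{-j}).
\]
Note that $\theta_jK_j$ is an integer. Take independent copies $(T^{j\ell},\tau^{j\ell})$ of $(T,\tau)$ for $j\ge0$ and $1\le\ell\le K_j$.

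\emph{Combined lifetimes:}
Let $\tilde T_e=\inf_{j,\ell}\lambda_jT_e^{j\ell}$. Iterating \eqref{eq:doub} gives $R_e(t/\lambda_j)\ge R_e(t)^{2^{-4j-7}}$. Therefore
\[
\Pr[\tilde T_e\ge t]\ge\prod_{j\ge0}R_e(t/\lambda_j)^{K_j}\ge\prod_{j\ge0}R_e(t)^{2^{-j-1}}=R_e(t).
\]
By right-continuity of $R_e$, the variable $\tilde T_e$ stochastically dominates $T_e$. Both vectors have independent coordinates and $F$ is non-decreasing, so
\begin{equation}
\label{eq:dom}
\E F(T)\le\E F(\tilde T).
\end{equation}

\emph{Combined cut:}
The number of votes for node $v$ at time $t$ in round $j$ is
\[
N_j(v,t)=\#\{\ell:\lambda_j\tau_v^{j\ell}<t\}.
\]
Say that $v$ \emph{wins} round $j$ at time $t$ if $N_j(v,t)>\theta_jK_j$. The times at which $v$ wins some round form an interval $(\tilde\tau_v,\infty)$. The sink gets no votes, so $\tilde\tau$ is a cut.

We use Hoeffding's inequality \cite{Hoe}: the average of $K$ independent indicators deviates from its mean by at least $\gamma$ in a specified direction with probability at most $\exp(-2K\gamma^2)$. The probability that at most $\theta_jK_j$ copies in round $j$ isolate a given sensor is thus at most $\exp(-2K_j4^{-j-1})$, which tends to zero. So $\tilde\tau$ almost surely isolates every sensor, and
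\begin{equation}
\label{eq:valid}
F(\tilde T)\le c(\tilde\tau,\tilde T).
\end{equation}

\emph{Charging a link to one copy:}
Fix a link $e=(u,v)$ and a time $t>0$. Suppose that $\tilde\tau_u<t\le\min(\tilde\tau_v,\tilde T_e)$, and let $j$ be the first round that $u$ wins at time $t$. Since $v$ loses that round, some copy $\ell$ votes for $u$ and not for $v$. Hence both of the following events occur:
\begin{itemize}
\item $\mathcal B_{j\ell}$: $\lambda_j\tau_u^{j\ell}<t\le\lambda_j\min(\tau_v^{j\ell},T_e^{j\ell})$.
\item $\mathcal D_{j\ell}$: at time $t$, node $u$ gets at least $\theta_jK_j$ votes from the copies in round $j$ other than $\ell$, and, if $j\ge1$, it loses round $j-1$.
\end{itemize}
The first event depends only on copy $(j,\ell)$ and the second only on other copies. They are therefore independent.

\emph{Late first wins are rare:}
Let $j\ge1$, $\gamma=2^{-j-2}$, and $\pi=\Pr[\lambda_j\tau_u<t]$. Observe that $\theta_j-\gamma=\theta_{j-1}+\gamma$.

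If $\pi\le\theta_j-\gamma$, then even $K_j$ copies would give $u$ at least $\theta_jK_j$ votes with probability at most $\exp(-2K_j\gamma^2)$.

Otherwise $\pi>\theta_{j-1}+\gamma$. Since $\lambda_{j-1}\le\lambda_j$, each copy in round $j-1$ votes for $u$ with probability at least $\pi$. So $u$ loses that round with probability at most $\exp(-2K_{j-1}\gamma^2)$.

As $2K_{j-1}\gamma^2=2^j$, both cases give $\Pr[\mathcal D_{j\ell}]\le\epsilon_j$, where $\epsilon_j=\exp(-2^j)$. For $j=0$ this bound holds with $\epsilon_0=1$.

\emph{Total cost:}
We have shown that
\[
\Pr\bigl[\tilde\tau_u<t\le\min(\tilde\tau_v,\tilde T_e)\bigr]\le\sum_{j\ge0}\epsilon_j\sum_{\ell=1}^{K_j}\Pr[\mathcal B_{j\ell}].
\]
Multiply by $C_e$, integrate over $t$, and sum over $e$:
\[
\E c(\tilde\tau,\tilde T)\le\sum_{j\ge0}\epsilon_jK_j\,\E c(\lambda_j\tau,\lambda_jT)
=\Bigl(\sum_{j\ge0}\epsilon_jK_j\lambda_j\Bigr)\E c(\tau,T).
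\]
The sum in parentheses is $\kappa(A)$. Combining this with \eqref{eq:dom} and \eqref{eq:valid} proves the lemma.
\end{IEEEproof}

\begin{remark}
\label{rem:max}
Monotonicity, homogeneity, and submodularity of $f$ would not suffice for the lemma. Take $k$ independent unit exponentials and the set function $\max_{s\in S}T_s$. It has all three properties, and it describes $k$ dying sensors that share a unit link with no storage. The set $\{s:T_s\le\ln2\}$ contains each sensor with probability $1/2$ and costs at most $\ln2$. Yet the full set has expected cost above $\ln k$.
\end{remark}

\subsection{One Sensor}

With one sensor no voting is needed, and the constant is small.

\begin{prop}
If there is one sensor and the independent lifetimes are $2$-doubling, then $\Vfb\le\E F(T)\le4V$.
\end{prop}
\begin{IEEEproof}
Prop.~\ref{prop:ach} gives $\Pr[F>x]\le V/x$ for all $x>0$. If $T'$ and $T''$ are independent copies of $T$, then $T$ is stochastically dominated by $2\min(T',T'')$, taken coordinatewise. So $\Pr[F>2x]\le\Pr[F>x]^2$, and $\Pr[F>2^i\cdot3V]\le3^{-2^i}$. Integrating,
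\[
\E F\le V+V\ln3+3V\sum_{i\ge0}2^i3^{-2^i}\le4V .
\]
\end{IEEEproof}

\section{Networks Where State Feedback Helps}
\label{sec:ex}

Links in this section are noiseless while alive, and they carry one bit per slot unless stated otherwise. The conclusions persist if each bit passes through a binary symmetric channel with small crossover probability $\varepsilon$. Nodes can simulate such noise, so it does not increase $V$. With block coding, the routing schemes below lose only the factor $1-h_2(\varepsilon)$.

\subsection{Geometric Death Distribution}

\begin{prop}
\label{prop:seven}
There is a network with two sensors, seven links, and independent geometric deaths in which $V<\Vfb$.
\end{prop}
\begin{IEEEproof}
For $i=1,2$, sensor $i$ has a link to relay $u_i$, and $u_i$ has a link to relay $u_3$. These four links have exponential lifetimes of mean $M$. For $i=1,2,3$, relay $u_i$ has a link to the sink with unit exponential lifetime $T_i$. Let $\Phi(t_1,t_2,t_3)$ be the sum of the two largest arguments.

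Suppose the first four links are alive. With feedback, routing delivers two bits per slot while at least two final links live, and one bit per slot while one does. Hence $\liminf_{M\to\infty}\Vfb\ge\E\Phi(T_1,T_2,T_3)=8/3$.

Now take a code without feedback, and fix $\Omega$ and the first four lifetimes. Let $X_i^t$ be what sensor $i$ sends by time $t$, and let $X_3^t$ be what $u_3$ sends by time $t$. These do not depend on $T_1,T_2,T_3$, and $X_3^t$ is a function of $(X_1^t,X_2^t)$. By Lem.~\ref{lem:fano}, it suffices to bound $\E J(T_1,T_2,T_3)$, where
\[
J(t_1,t_2,t_3)=\frac1n\sum_{i=1}^2I(W_i;X_1^{t_1},X_2^{t_2},X_3^{t_3}).
\]
We omit rounding terms, which are uniformly $O(1/n)$. Up to the smallest $t_i$, the third sequence is determined by the other two. Counting bits therefore gives $J\le\Phi$.

Take $a_1,a_2<t<b_1,b_2$, and put $G=(X_1^{a_1},X_2^{a_2})$ and $X=X_3^t$. Then
\begin{align*}
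nJ(a_1,a_2,t)&\le n(a_1+a_2)+I(W_1;X|G)+I(W_2;X|G),\\
nJ(a_1,b_2,t)&\le n(a_1+b_2)+I(W_1;X|G,W_2),\\
nJ(b_1,a_2,t)&\le n(b_1+a_2)+I(W_2;X|G,W_1).
\end{align*}
In the second line, $W_2$ affects the observation only through $X_2^{b_2}$, and the term for $W_1$ is bounded by revealing $W_2$. The third line is symmetric.

The four information terms add to $2H(X|G)\le2n(t-\min(a_1,a_2))$. So the three values of $J$ add to at most $b_1+b_2+2t+2\max(a_1,a_2)$. The three values of $\Phi$ add to $b_1+b_2+3t+\max(a_1,a_2)$. The total deficit is thus at least $t-\max(a_1,a_2)$.

Draw the $a_i$ and $b_i$ as independent unit exponentials conditioned to lie below and above $t$, respectively. Given $T_3=t$, each of the three orderings has probability at least $w(t)=(1-e^{-t})\min(e^{-t},1-e^{-t})$. It follows that
\[
V\le\frac83-\int_0^\infty e^{-t}w(t)\,\E[t-\max(a_1,a_2)]\,dt .
\]
The integral is positive and does not depend on $M$. Take $M$ large.
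\end{IEEEproof}

\subsection{Death Distributions Without Doubling}

A \emph{$\mu$-network} is a network that dies in which each lifetime is a positive constant, depending on the link, times a variable with distribution $\mu$.

\begin{prop}
\label{prop:nec}
Let $\mu$ have finite mean and survival function $R$, and let $R(t_0)>0$ for some $t_0>0$. Suppose that for every $A\ge1$ there is a $t\le t_0$ with $R(At)>R(t)^2$. Then $\Vfb/V$ is unbounded over $\mu$-networks.
\end{prop}
\begin{IEEEproof}
Rescale so that $t_0=1$. Let $\rho=R(1)$ and let $m$ be the mean of $\mu$. Fix an integer $d\ge2$, and put $N=d^2$, $k=dN$, and $L=1+\frac12+\cdots+\frac1d$.

\emph{Network:}
There are $k$ sensors $(i,x)$, with $1\le i\le d$ and $x\in\mathbb Z_N$. Each has a single outgoing link, to its own relay. For each $a\in\mathbb Z_N^d$ there is a mixing node, with links from the relays of $(1,a_1),\ldots,(d,a_d)$. It has a single outgoing link, to a node $v_a$.

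A collector of type $(a,D)$, where $\emptyset\ne D\subseteq\{1,\ldots,d\}$, has links from the $N$ nodes $v_{a+x\mathbf 1_D}$, $x\in\mathbb Z_N$. Consider the following distribution on types: $|D|=j$ with probability $1/(jL)$, the set $D$ is uniform given its size, and $a$ is independent and uniform. The probabilities are rational. We may therefore use $B$ collectors, repeating types, so that a uniformly chosen collector has this distribution. All links described so far are \emph{inner} links and have lifetime distribution $\mu$.

Put $q=1/(BdL)$ and $\delta=\rho^2q/(kL)$. Join each collector to the sink by its own chain of links of capacity $N$. By Lem.~\ref{lem:chain}, the chain can be chosen so that its shortest lifetime $T^*$ satisfies
\begin{equation}
\label{eq:chain}
\rho^2q\le p\le q,\qquad\Pr[T^*>1]\ge p/2,\qquad\text{where }p=\Pr[T^*>\delta].
\end{equation}
Call a chain \emph{long} if $T^*>\delta$. Note that $Bp\le1/2$ and $\delta\le1/2$.

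\emph{With feedback:}
With probability at least $B(p/2)(1-Bp)\ge Bp/4$, exactly one chain is long and it survives past time $1$. All nodes know which one just after time $\delta$. If its collector has type $(a,D)$, pick $i\in D$. The sensors $(i,a_i+x)$ reach the collector along $N$ disjoint paths of four inner links. Each path survives past time $1$ with probability $\rho^4$. Routing on these paths gives
\begin{equation}
\label{eq:fb}
\Vfb\ge BpN\rho^4/8 .
\end{equation}

\emph{Information at one collector:}
Take a code without feedback, and fix $\Omega$ and the inner lifetimes. Let $X_a$ be everything that $v_a$ receives. It is a function of $W_{(1,a_1)},\ldots,W_{(d,a_d)}$ and does not depend on the chains. A collector of type $(a,D)$ sees a function of $Z=(X_{a+x\mathbf 1_D})_x$. We bound the average of $\sum_sI(W_s;Z)$ over types and inner lifetimes, omitting terms that are bounded in $n$.

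Each sensor $(i,a_i)$ with $i\notin D$ contributes at most the entropy of its outgoing link. Together these contribute at most $dnm$ on average. Let $G$ denote their messages.

Given $G$, the entries of $Z$ depend on disjoint sets of sensors. So for $i\in D$, the sensor $s=(i,a_i+x)$ contributes at most $I(W_s;X_{a+x\mathbf 1_D}|G)$. All remaining sensors contribute zero. Define
\[
I_j=\E\,I\bigl(W_{(i,a_i)};X_a\bigm|(W_{(i',a_{i'})})_{i'\notin D}\bigr),
\]
where the average is over inner lifetimes, uniform $a$, uniform $D$ of size $j$, and uniform $i\in D$. Since $a+x\mathbf 1_D$ is uniform, the sensors with $i\in D$ contribute on average at most
\[
\sum_{j=1}^d\frac1{jL}\cdot jN\cdot I_j=\frac NL\sum_{j=1}^dI_j .
\]
Reveal the $d$ inputs of $X_a$ in uniformly random order. The chain rule gives $\sum_jI_j=\E H(X_a)\le nm$. The average of $\sum_sI(W_s;Z)$ is therefore at most $nm(d+N/L)\le2nmN/L$.

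\emph{Information at the sink:}
The chains that are not long deliver at most $BN\lceil\delta n\rceil$ bits in all. This adds at most $kBN\lceil\delta n\rceil$ to the sum in Lem.~\ref{lem:fano}.

Exactly one chain is long with probability at most $Bp$. Its collector is then uniform and independent of the inner lifetimes. Two or more chains are long with probability at most $(Bp)^2$, and then the sensors' own links bound the sum by $knm$. Hence
\[
V\le Bp\,\frac{2mN}L+(Bp)^2km+kBN\delta\le(3m+1)\frac{BpN}L,
\]
by the choices of $q$ and $\delta$. With \eqref{eq:fb}, this gives
\[
\frac{\Vfb}{V}\ge\frac{\rho^4L}{8(3m+1)},
\]
which is unbounded as $d\to\infty$.
\end{IEEEproof}

\begin{lemma}
\label{lem:chain}
Under the hypothesis of Prop.~\ref{prop:nec} with $t_0=1$ and $\rho=R(1)$, for any $q,\delta\in(0,1)$ there is a chain of links with rescaled $\mu$ lifetimes that satisfies \eqref{eq:chain}.
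\end{lemma}
\begin{IEEEproof}
Let $\Lambda=-\ln R$ and $\epsilon=\ln2/\ln(1/(\rho^2q))$. Choose an integer $i$ with $(1+\epsilon)^i\ge2$. The hypothesis gives $t\le1$ with $\Lambda(\delta^{-i}t)<2\Lambda(t)$. By right-continuity we may take $t>0$. One of the points $t'\in\{t,t/\delta,\ldots,t/\delta^{i-1}\}$ then satisfies
\[
\Lambda(t'/\delta)\le(1+\epsilon)\Lambda(t'),\qquad0<\Lambda(t')\le2\Lambda(1)=\ln\rho^{-2}.
\]
Let $M$ be the least integer with $M\Lambda(t')\ge\ln(1/q)$. Use $M$ links, with lifetimes scaled by $\delta/t'$. Then $p=\exp(-M\Lambda(t'))$ lies in $[\rho^2q,q]$, and $\Pr[T^*>1]\ge p^{1+\epsilon}\ge p/2$.
\end{IEEEproof}

Together, Props.~\ref{prop:main} and \ref{prop:nec} classify all light-tailed distributions.

\begin{cor}
\label{cor:dich}
Let $\mu$ not be concentrated at zero. Suppose it is bounded or, more generally, satisfies $R(A_0t)\le R(t)^2$ for some $A_0$ and all sufficiently large $t$. Then $\Vfb/V$ is bounded over all $\mu$-networks if and only if $\mu$ is $A$-doubling for some $A$.
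\end{cor}
\begin{IEEEproof}
The tail assumption implies a finite mean. Sufficiency is Prop.~\ref{prop:main}. Suppose instead that \eqref{eq:doub} fails for every $A$. For $A\ge A_0$, the violations lie below a fixed $t_1$. If $R(t_1)>0$, apply Prop.~\ref{prop:nec} with $t_0=t_1$. If $R(t_1)=0$, a violation requires $At<t_1$, so any $t_0>0$ with $R(t_0)>0$ will serve.
\end{IEEEproof}

For example, an exponential lifetime gives a bounded gain. Adding any positive probability of being dead from the start makes the worst-case gain infinite.

\section{Conclusion and Future Work}
\label{sec:conc}

The finding of \cite{VMG} that state feedback is useless does not extend exactly to networks. It extends up to a constant factor to all acyclic single-sink networks with storage whose links die independently with doubling hazard. Among light-tailed distributions, that condition cannot be weakened. Several questions remain.
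\begin{itemize}
\item For geometric deaths, the worst-case gain lies strictly between $1$ and $2\times10^7$. We expect it to be far below the upper bound.
\item Distributions such as the Pareto violate \eqref{eq:doub} only in the far tail. Cor.~\ref{cor:dich} does not classify them.
\item The guarantee concerns total volume. We do not know whether every sensor can simultaneously be promised a constant fraction of its volume under a given feedback scheme.
\item Remark~\ref{rem:max} shows that the key lemma fails without storage. Whether the feedback gain remains bounded in that setting is open.
\end{itemize}

\end{document}
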